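# On the Exact Worst-Case Loss of the Chu–Su Region for Cognitive Interference Channels with Unidirectional Destination Cooperation and Conditionally Independent Outputs

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the cognitive interference channel with unidirectional destination cooperation (CIFC-UDC), the secondary destination also relays for the primary user. Chu and Su gave an achievable region for this model that unifies the standard schemes for the broadcast, relay, relay broadcast and cognitive interference channels. We ask by what factor any code can improve on their region, and answer exactly for two classes of finite-alphabet channels.

If the two outputs are independent given the inputs, the region contains the capacity region scaled by 1/2. If the output of the secondary destination is deterministic, it contains the capacity region scaled by 2/3. Neither constant can be increased, even for Z channels, and even if the region is evaluated on products of the channel of arbitrary length. The constant 2/3 is already sharp for fully deterministic channels. The channels that approach these constants are built from points and lines over a finite field. A zero-error code with one symbol of relay delay gives the high rates, and an entropy form of the finite-field Kakeya theorem bounds the Chu–Su region over all auxiliary random variables.

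## I. INTRODUCTION

A secondary user that borrows licensed spectrum can repay the primary user by relaying. The *cognitive interference channel with unidirectional destination cooperation* (*CIFC-UDC*) models this exchange [1]–[3]. The secondary sender knows both messages. The secondary destination decodes its own message while transmitting to the primary destination.

Chu and Su [1, Theorem 1] derived an achievable region $\mathcal R$ that combines rate splitting, Gel'fand–Pinsker and Marton binning, decode-and-forward, compress-and-forward and interference forwarding. They proved it optimal for degraded Z channels [1] and for semideterministic channels in a high-interference-gain regime [2]. Capacity results for all degraded channels, and for semideterministic channels under a "more capable" condition, followed in [4], [5].

Each of these results assumes that the relay is the better receiver in some sense, and none bounds the loss when that assumption fails. The semideterministic case is a natural test. There, capacity is known for all four constituents of the model: the broadcast channel [6], the relay channel [7], the partially cooperative relay broadcast channel [8] and the cognitive interference channel [9]. One might expect a region that unifies their schemes to lose little or nothing.

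In this work we determine the largest $\lambda$ such that $\mathcal R$ contains $\lambda$ times the capacity region for every channel in a class.

| Class of finite-alphabet channels | Largest $\lambda$ |
|---|---|
| Outputs independent given the inputs | 1/2 |
| Z channels in the sense of [1] | 1/2 |
| Semideterministic channels | 2/3 |
| Deterministic channels, or deterministic Z channels | 2/3 |

Thus no code improves on $\mathcal R$ by a factor above 2 in the first two classes, or above 3/2 in the last two. We construct channels and codes that approach both factors as the alphabets grow. For semideterministic channels we also find the exact worst-case trade-off between the two users, provided that the secondary user keeps at most 2/3 of its rate. For semideterministic Z channels this proviso is not needed.

Section II fixes the model and restates $\mathcal R$. Section III proves the guarantees, and Section IV constructs the channels that match them. Section V relates the results to earlier work, and Section VI concludes. Four lemmas are proved in the Appendix.

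## II. NOTATIONS, DEFINITIONS AND CHANNEL MODEL

### A. Notations

Alphabets are finite and logarithms are binary. We write $x^+=\max(x,0)$, $\emptyset$ for a constant random variable, and $X-Y-Z$ for a Markov chain. We use the Csiszár–Körner sum identity [10] in the form

$$H(Y^n|\Omega)-H(\tilde Y^n|\Omega)=\sum_{i=1}^n\Big[H(Y_i|\Omega,Y^{i-1},\tilde Y_{i+1}^n)-H(\tilde Y_i|\Omega,Y^{i-1},\tilde Y_{i+1}^n)\Big].\tag{II.1}$$

It holds for any joint distribution, because the $i$-th term equals $H(Y^i,\tilde Y_{i+1}^n|\Omega)-H(Y^{i-1},\tilde Y_i^n|\Omega)$.

### B. Definitions and Channel Model

*Definition 1:* A CIFC-UDC is a memoryless channel $p(y_1,y_2|x_1,x_2,x_3)$. The messages $W_1,W_2$ are independent and uniform. The input $X_1^n$ is a function of $W_1$, the input $X_2^n$ is a function of $(W_1,W_2)$, and $X_{3i}$ is a function of $Y_2^{i-1}$. Destination $k$ estimates $W_k$ from $Y_k^n$. The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with vanishing average error probability.

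*Definition 2:* The channel

- has *independent outputs* if it factors as $p(y_1|x_1,x_2,x_3)p(y_2|x_1,x_2,x_3)$;
- is a *Z channel* if it factors as $p(y_1|x_1,x_3)p(y_2|x_1,x_2,x_3)$;
- is *semideterministic* if $Y_2$ is a function of the inputs;
- is *deterministic* if both outputs are functions of the inputs.

The first class contains the other three.

*Definition 3 (the Chu–Su region [1, Theorem 1]):* Consider the distributions

$$\begin{aligned}&p(u_{1p})\,p(u_1|u_{1p})\,p(v_1|u_{1p},u_1)\,p(u_{2p}|u_{1p})\,p(u_2,v_{12},v_2|u_{1p},u_1,v_1,u_{2p})\\&\times p(x_1|u_{1p},u_1,v_1)\,p(x_2|u_{1p},u_1,v_1,u_{2p},u_2,v_{12},v_2)\,p(x_3|u_{1p},u_{2p})\\&\times p(y_1,y_2|x_1,x_2,x_3)\,p(\hat y_2|u_{1p},u_1,u_{2p},u_2,x_3,y_2).\end{aligned}\tag{II.2}$$

With $\mathbf U=(U_{1p},U_1,U_{2p},U_2)$, put

$$\begin{aligned}
\mathsf A&=I(V_1;U_2|U_{1p},U_1,U_{2p}),&\mathsf B&=I(Y_1,V_1,V_{12};\hat Y_2|\mathbf U,X_3),\\
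\mathsf C&=I(Y_2;\hat Y_2|\mathbf U,X_3),&\mathsf D&=I(Y_1;\mathbf U,V_1,V_{12},X_3),\\
\mathsf E&=I(Y_1;V_1,U_{2p},U_2,V_{12},X_3|U_{1p},U_1),&\mathsf F&=I(Y_1;V_1,V_{12},X_3|\mathbf U),\\
\mathsf G&=I(Y_1,\hat Y_2;V_1,V_{12}|\mathbf U,X_3),&\mathsf H&=I(Y_1;U_{2p},U_2,V_{12},X_3|U_{1p},U_1,V_1),\\
\mathsf I&=I(Y_1;V_{12},X_3|\mathbf U,V_1),&\mathsf J&=I(Y_1,\hat Y_2;V_{12}|\mathbf U,V_1,X_3),\\
\mathsf K&=I(Y_2;U_1,U_2,V_2|U_{1p},U_{2p},X_3),&\mathsf L&=I(Y_2;U_2,V_2|U_{1p},U_1,U_{2p},X_3),\\
\mathsf M&=I(Y_2;V_2|\mathbf U,X_3).
\end{aligned}$$

Let $L_j=R_j+R'_j$ for $j\in\{1B,2P,22\}$. The region $\mathcal R$ is the closed convex hull of all pairs $(R_{11}+R_{1P}+R_{1B},\,R_{22}+R_{2P})$ whose nonnegative component rates satisfy, for some distribution (II.2),

$$R'_{2P}\ge\mathsf A,\quad R'_{1B}\ge0,\quad R'_{22}\ge I(V_1;V_2|\mathbf U),\quad R'_{1B}+R'_{22}\ge I(V_1,V_{12};V_2|\mathbf U),\tag{II.3.A}$$

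$$\begin{aligned}R_{1P}+R_{11}+L_{2P}+L_{1B}&\le\mathsf{A+B+D-C},\\R_{11}+L_{2P}+L_{1B}&\le\mathsf{A+B+E-C},\\L_{2P}+L_{1B}&\le\mathsf{A+B+H-C},\\R_{11}+L_{1B}&\le\min(\mathsf{A+B+F-C},\ \mathsf{A+G}),\\L_{1B}&\le\min(\mathsf J,\ \mathsf{B+I-C}),\end{aligned}\tag{II.3.B}$$

$$R_{1P}+L_{2P}+L_{22}\le\mathsf K,\qquad L_{2P}+L_{22}\le\mathsf L,\qquad L_{22}\le\mathsf M,\tag{II.3.C}$$

$$\mathsf C\le I(Y_1;X_3|\mathbf U,V_1,V_{12})+\mathsf B.\tag{II.3.D}$$

Lowering either coordinate of a point of $\mathcal R$ to a nonnegative value gives another point of $\mathcal R$.

*Remark 1:* In [1], four constraints are waived when certain rates vanish. Three of them belong to (II.3.B), and our results hold with or without these waivers (see Appendix (C)). The fourth waives the first constraint of (II.3.C) when $L_{2P}=L_{22}=0$. It cannot be allowed, since the relay has to decode the public message that it forwards. For binary $Y_1=X_3$ and constant $Y_2$, it would give $R_1=1$ on a channel of zero capacity. We therefore keep that constraint, which matters only when $R_2=0$.

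*Definition 4:* The *$N$-fold product* of a channel treats $N$ parallel uses as one use. Let $\mathcal R_N$ be its Chu–Su region, and let $\mathcal R^\infty\supseteq\mathcal R$ be the closed convex hull of $\bigcup_N\frac1N\mathcal R_N$. The *worst-case efficiency* of $\mathcal R$ on a class is the largest $\lambda\le1$ such that $\lambda\mathcal C\subseteq\mathcal R$ for every channel in the class. The same definition applies to $\mathcal R^\infty$.

We also need the cut-set bound [1, Theorem 2]. It states that $\mathcal C\subseteq\mathcal O_{cs}$, the union over $p(x_1,x_2,x_3)$ of the nonnegative pairs with

$$R_1\le I(X_1,X_2,X_3;Y_1),\quad R_2\le I(X_2;Y_2|X_1,X_3),\quad R_1+R_2\le I(X_1,X_2;Y_1,Y_2|X_3).\tag{II.4}$$

## III. GUARANTEED FRACTIONS OF THE CAPACITY REGION

Call $(V,X_1,X_2,X_3)$ *admissible* if $X_1$ and $X_3$ are functions of $V$ and $V-(X_1,X_2,X_3)-(Y_1,Y_2)$. For such a tuple put

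$$\begin{aligned}\alpha&=I(V;Y_1),&\beta&=I(X_2;Y_2|X_1,X_3),&\gamma&=I(X_1,X_2;Y_1,Y_2|X_3),\\\delta&=I(X_2;Y_2|V),&h_1&=I(V;Y_1|X_3),&h_2&=I(X_1,X_2;Y_2|X_3).\end{aligned}\tag{III.1}$$

The guarantees come from time sharing among four classical schemes inside $\mathcal R$.

*Lemma 1:* Fix an admissible tuple and $0\le r\le\beta$, and let $u=(r-\delta)^+$. For every channel, $\mathcal R$ contains the following two points.

- **Decode-and-Forward:** $P_a=\big(\min\{\alpha-u,\,h_2-r\}^+,\ r\big)$.
- **Direct Transmission:** $P_b=\big(I(X_1,X_2;Y_1|X_3),\ 0\big)$.

For a semideterministic channel, it contains two more.

- **Binning without Relaying:** $P_c=\big((h_1-u)^+,\ r\big)$.
- **Partial Decode-and-Forward:** $P_d=\big(\min\{\alpha,\gamma\},\ 0\big)$.

*Proof:* See Appendix (A). ∎

The next lemma is a relaxation of the outer bound of Kazemi and Hashemgeloogerdi [4, Theorem 1].

*Lemma 2:* For a semideterministic channel, $\mathcal C\subseteq\mathcal O_{sd}$, the closure of the union over admissible tuples of the nonnegative pairs with

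$$R_1\le\alpha,\qquad R_2\le\beta,\qquad R_1+R_2\le\min\{\alpha+\delta,\ h_1+h_2,\ \gamma\}.\tag{III.2}$$

*Proof:* See Appendix (B). ∎

*Theorem 1:*

(i) If the channel has independent outputs, then $\frac12\mathcal O_{cs}\subseteq\mathcal R$.

(ii) If it is semideterministic, then for every $(R_1,R_2)\in\mathcal O_{sd}$ and $0\le\theta\le\frac23$,

$$\big((1-\theta/2)R_1,\ \theta R_2\big)\in\mathcal R.\tag{III.3}$$

In particular, $\frac23\mathcal C\subseteq\mathcal R$.

(iii) If it is a semideterministic Z channel, then (III.3) holds for every $(R_1,R_2)\in\mathcal O_{cs}$ and $0\le\theta\le1$.

*Proof:* (i) Let $(R_1,R_2)$ satisfy (II.4), and put $g=I(X_1,X_2;Y_1|X_3)$. Take $V=(X_1,X_3)$ and $r=R_2$, so that $\delta=\beta$ and $u=0$. By the chain rule,

$$\alpha\ge I(X_3;Y_1)=I(X_1,X_2,X_3;Y_1)-g\ge R_1-g.$$

Independence of the outputs gives $\gamma\le g+h_2$, and hence $h_2-R_2\ge R_1-g$. The first coordinate of $P_a$ is therefore at least $R_1-g$. Since $P_b=(g,0)$, the midpoint of $P_a$ and $P_b$ dominates $(R_1/2,R_2/2)$.

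(ii) As $\mathcal R$ is closed, we may assume that $(R_1,R_2)$ satisfies (III.2). Take $r=R_2$, and write $x_a,x_c,x_d$ for the first coordinates of $P_a,P_c,P_d$.

The bounds $R_1\le\alpha$ and $R_1+R_2\le\alpha+\delta$ give $\alpha\ge R_1+u$. Also $\gamma\ge R_1+R_2\ge R_1+u$. Therefore

$$x_d\ge R_1+u.\tag{III.4}$$

Next, $x_a\ge\min\{R_1,h_2-R_2\}$ and $x_c=\max\{0,h_1-u\}$. Using $R_1+R_2\le h_1+h_2$, we obtain

$$x_a+x_c\ge\min\{R_1,\ h_1+h_2-R_2-u\}\ge R_1-u.\tag{III.5}$$

Mix $P_a,P_c,P_d$ with weights $\theta/2,\ \theta/2,\ 1-\theta$. The second coordinate of the mixture is $\theta R_2$. The first is at least

$$\frac\theta2(R_1-u)+(1-\theta)(R_1+u)=\Big(1-\frac\theta2\Big)R_1+\Big(1-\frac{3\theta}2\Big)u.\tag{III.6}$$

The last term is nonnegative for $\theta\le2/3$.

(iii) Let $(R_1,R_2)$ satisfy (II.4) and take $V=(X_1,X_3)$. For a Z channel, $\alpha=I(X_1,X_2,X_3;Y_1)$ and $h_1=g$. Moreover $\delta=\beta$ and $\gamma\le h_1+h_2$. So (III.2) holds with $u=0$, and (III.6) gives the claim for every $\theta\le1$. ∎

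*Remark 2:* The quantity $u$ is the rate that the primary user gives up to accommodate the secondary message. It is lost in (III.5) and regained in (III.4), where the secondary user has no traffic. At $\theta=2/3$ the three schemes have equal weight and $u$ cancels.

## IV. EXTREMAL CHANNELS AND THE EXACT WORST-CASE EFFICIENCY

Fix integers $d,\ell\ge1$, and let $\mathbb F$ be the field with $q=2^\ell$ elements. A *line* is a pair $(\phi,\psi)\in\mathbb F^d\times\mathbb F^d$, identified with the set

$$\{(s,\psi+s\phi):s\in\mathbb F\}\subseteq\mathbb F^{d+1}.$$

We call $\phi$ its *slope*.

*Definition 5:* In the *incidence channel*, the input $X_1=(\Lambda,\Lambda')$ is a pair of lines, with $\Lambda=(\Phi,\Psi)$. The input $X_2=S$ lies in $\mathbb F$, and $X_3$ lies in $\mathbb F^{d+1}$. The outputs are

$$Y_2=(S,\Psi+S\Phi),\qquad Y_1=(\Phi,Z),\qquad Z=\begin{cases}X_3,&X_3\in\Lambda',\\ *,&X_3\notin\Lambda',\end{cases}\tag{IV.1}$$

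where $*$ is an erasure symbol. The *noisy incidence channel* is the same, except that $X_2$ is constant and $S$ is uniform channel noise.

Both are Z channels, and the first is deterministic. The relay sees one point of the line $\Lambda$, while the primary destination sees its slope. The relay is heard only when it names a point of $\Lambda'$.

Two lemmas are needed to bound $\mathcal R^\infty$ on these channels. The first reduces Definition 3 to two inequalities.

*Lemma 3:* For any channel, let $(R_1,R_2)$ satisfy (II.3.A)–(II.3.D) under a distribution (II.2). Put

$$\bar U=(U_{1p},U_1),\qquad T=(\bar U,U_{2p},X_3),\qquad \sigma=I(X_2;Y_2|T,X_1).$$

Then $X_1-\bar U-T$, and

$$R_2\le\sigma,\qquad R_1+R_2\le H(Y_1|\bar U)+I(T;Y_2)+\sigma.\tag{IV.2}$$

*Proof:* See Appendix (C). ∎

The second is a Kakeya inequality. It says that a point which is well spread along a random line has at least as much entropy as the slope of that line, up to a small error. Let

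$$c=(3d+5)\log\big((d+1)\ell+1\big).\tag{IV.3}$$

*Lemma 4:* Let $T$, the lines $\Lambda_i=(\Phi_i,\Psi_i)$ and the scalars $S_i\in\mathbb F$, for $1\le i\le N$, have any joint distribution. Put $Y_{2i}=(S_i,\Psi_i+S_i\Phi_i)$. Then

$$H(\Phi^N|T)+(d+1)H(S^N|\Lambda^N,T)\le H(Y_2^N|T)+N(d\ell+c).\tag{IV.4}$$

*Proof:* See Appendix (D). ∎

*Theorem 2:*

(i) For the incidence channel, $(2d\ell,\ell)\in\mathcal C$, while every point of $\mathcal R^\infty$ satisfies

$$R_1+(d+1)R_2\le(2d+2)\ell+c+2.\tag{IV.5}$$

(ii) For the noisy incidence channel, $(2d\ell,0)\in\mathcal C$, while every point of $\mathcal R^\infty$ satisfies

$$R_1\le(d+1)\ell+c+2.\tag{IV.6}$$

*Proof:*

**Encoding and Transmission**

We use the channel $n+1$ times. The primary message is a list of lines $\Lambda_1,\dots,\Lambda_n$, and the secondary message is a list of scalars $S_1,\dots,S_n$. Fix $\Lambda_0$, $\Lambda_{n+1}$, $S_{n+1}$ and $X_{3,1}$ arbitrarily. At time $i$ the inputs are

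$$X_{1i}=(\Lambda_i,\Lambda_{i-1}),\qquad X_{2i}=S_i,\qquad X_{3i}=Y_{2,i-1}\quad(i\ge2).$$

**Decoding**

Destination 2 reads $S_i$ from $Y_{2i}$. Since $Y_{2i}\in\Lambda_i$, the relay symbol at time $i+1$ is never erased. Destination 1 thus obtains $\Phi_i$ at time $i$ and $(S_i,\Psi_i+S_i\Phi_i)$ at time $i+1$, and solves for $\Psi_i$.

The code has zero error and rates $\frac n{n+1}(2d\ell,\ell)$. It delivers the primary message for every sequence $S^{n+1}$, so it also achieves $(2d\ell,0)$ on the noisy channel.

**Bounding the Chu–Su Region**

Inequalities (IV.5) and (IV.6) define closed half-planes. It therefore suffices to treat a pair $(NR_1,NR_2)$ that satisfies (II.3.A)–(II.3.D) on the $N$-fold product. Let $\bar U,T,\sigma$ be as in Lemma 3.

Each $Z_i$ takes at most $q+1$ values given $X_{1i}$, and at most two values given $X_{3i}$. Also $I(X_1^N;X_3^N|\bar U)=0$. Hence

$$H(Z^N|\bar U)\le H(Z^N|X_1^N)+I(Z^N;X_1^N|X_3^N,\bar U)\le N(\ell+1)+N.$$

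The Markov chain $X_1^N-\bar U-T$ gives $H(\Phi^N|\bar U)=H(\Phi^N|T)$, so

$$H(Y_1^N|\bar U)\le H(\Phi^N|T)+N(\ell+2).\tag{IV.7}$$

Furthermore, $I(T;Y_2^N)\le N(d+1)\ell-H(Y_2^N|T)$. Substituting these two bounds in (IV.2) and then applying Lemma 4,

$$\begin{aligned}N(R_1+R_2)&\le N\big[(d+2)\ell+2\big]+H(\Phi^N|T)-H(Y_2^N|T)+\sigma\\&\le N\big[(2d+2)\ell+c+2\big]-(d+1)H(S^N|\Lambda^N,T)+\sigma.\end{aligned}\tag{IV.8}$$

On the incidence channel, $\sigma=H(S^N|T,X_1^N)\le H(S^N|\Lambda^N,T)$. The last two terms of (IV.8) then add up to at most $-d\sigma\le-dNR_2$. This proves (IV.5).

On the noisy channel, $\sigma=0$, and $S^N$ is uniform and independent of $(\Lambda^N,T)$. The last two terms add up to $-N(d+1)\ell$. This proves (IV.6). ∎

*Theorem 3:* The following statements hold for both $\mathcal R$ and $\mathcal R^\infty$.

(i) The worst-case efficiency is exactly $1/2$ on channels with independent outputs, and on Z channels.

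(ii) It is exactly $2/3$ on semideterministic channels, on deterministic channels, and on deterministic Z channels.

(iii) For no $\theta\in[0,1]$ can the coefficient $1-\theta/2$ in (III.3) be increased, even for points of $\mathcal C$ on deterministic Z channels.

*Proof:* The lower bounds follow from Theorem 1. For the upper bounds take $\ell=d$, so that $(c+2)/(d\ell)\to0$ as $d\to\infty$.

If $\lambda(2d\ell,0)\in\mathcal R^\infty$ on every noisy incidence channel, then (IV.6) forces $\lambda\le1/2$. This proves (i).

If $(\lambda\cdot2d\ell,\ \theta\ell)\in\mathcal R^\infty$ on every incidence channel, then dividing (IV.5) by $d\ell$ gives

$$2\lambda+\theta\le2+\frac2d+\frac{c+2}{d\ell}\longrightarrow2.$$

This proves (iii), and the case $\lambda=\theta$ proves (ii). ∎

*Remark 3:* On the incidence channel, (II.4) gives $R_2\le\ell$ and $R_1+R_2\le(2d+1)\ell+1$. The code above is therefore within one bit of the sum capacity.

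*Remark 4:* In (II.2), the relay can coordinate with the primary sender only through a message that it has decoded. By (IV.7), everything else it transmits is worth at most $\ell+2$ bits. Lemma 4 then shows that, when $S$ is well spread, information sent directly through the slope displaces about as much decodable information from the relay's observation. In our code the relay coordinates without decoding. It forwards one point, and the primary sender repeats a line that contains it.

## V. COMPARISON WITH OTHER EXISTING RESULTS

### A. Capacity results for the CIFC-UDC

The region $\mathcal R$ is the capacity region of every degraded Z channel [1, Theorem 3]. Theorem 3 above gives the exact cost of removing degradedness: a factor 2 in general, and a factor 3/2 without noise. It likewise gives the exact cost, 3/2, of removing the ordering conditions from the semideterministic results of [2], [4]. We are not aware of an earlier determination of a worst-case ratio for this model.

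### B. Outer bounds

The constants of Theorem 1 are also the exact worst-case ratios between $\mathcal C$ and the outer bounds used there. A better guarantee for some other scheme would therefore need a stronger converse as well.

*Proposition 1:* On deterministic channels, no $\lambda>1/2$ always satisfies $\lambda\mathcal O_{cs}\subseteq\mathcal C$, and no $\lambda>2/3$ always satisfies $\lambda\mathcal O_{sd}\subseteq\mathcal C$.

*Proof:* The first claim follows from a standard example. Take binary $Y_1=X_1\oplus X_2$ and $Y_2=X_2$, with $X_3$ constant. Then $(1,1)\in\mathcal O_{cs}$, while Lemma 2 gives $R_1+R_2\le\alpha+\delta=H(Y_1)\le1$.

For the second claim, let $X_1=(X_a,X_b)$, with $X_a,X_b,X_2,X_3\in\{0,1\}^m$. Let $Y_2=X_2$ and $Y_1=(X_a\oplus X_2,Z)$, where $Z=X_3$ if $X_3=X_b$ and $Z=*$ otherwise. Choose $X_a,X_2,X_3$ independent and uniform, $X_b=X_3$, and $V=(X_1,X_2,X_3)$. Then $\alpha=\gamma=2m$, $\beta=h_1=h_2=m$ and $\delta=0$. Hence $(m,m)\in\mathcal O_{sd}$.

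For a reliable code, $b=H(X_2^n|W_1)\ge nR_2-o(n)$ by Fano's inequality. Each $Z_i$ takes at most two values given $W_1$, and at most two given $X_2^n$. Therefore

$$H(Z^n)\le I(Z^n;W_1)+n\le I(X_2^n;W_1)+2n\le nm-b+2n.$$

Also $I(W_1;X_a^n\oplus X_2^n)\le nm-b$. Adding the two bounds gives $I(W_1;Y_1^n)\le2nm-2b+2n$. Thus $R_1+2R_2\le2m+2$ on $\mathcal C$, and the claim follows as $m\to\infty$. ∎

### C. Marton region

Huang, Liu and Liu [11] showed, by a computer-assisted construction, that Marton's region is not the capacity region of every broadcast channel. That failure cannot occur on deterministic broadcast channels, where Marton's region is tight [6]. The loss in Theorem 2(i) occurs without any noise, in a class where each of the four constituent problems is solved.

### D. CMG rate

The noisy incidence channel is an ordinary relay channel. The rate of Chong, Motani and Garg [12] is contained in $\mathcal R$ [1, Corollary 6], so Theorem 2(ii) gives the following.

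*Corollary 1:* For every $\varepsilon>0$, there is a relay channel with independent outputs and positive capacity on which the CMG rate is at most $1/2+\varepsilon$ times the capacity.

Factor-two guarantees are known for Gaussian relay channels [13], [14], and Theorem 1(i) extends that familiar argument to two messages. Corollary 1 shows that, on discrete channels with independent outputs, adding partial decoding and compression does not improve the factor. The idea of pairing a repeated source symbol with symbol-by-symbol forwarding appears in the linear relaying schemes of [13].

### E. Kakeya inequalities

For $N=1$, Lemma 4 is an entropy form, with a logarithmic loss, of the finite-field Kakeya maximal estimate of Ellenberg, Oberlin and Tao [15]. Its proof uses Dvir's polynomial method [16] and a Hilbert function bound of the type given by Nie and Wang [17]. Entropy versions of Kakeya statements appear in [18], [19]. We claim no novelty for the geometry, and include a proof to obtain the precise form needed here.

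## VI. CONCLUSION

The worst-case efficiency of the Chu–Su region is exactly 1/2 on channels with independent outputs, and exactly 2/3 on semideterministic or deterministic channels. The guarantees use neither $\hat Y_2$ nor $U_{2p}$. On these classes, compression, the interference-forwarding layer and product extensions therefore leave the worst case unchanged.

Our guarantees do not cover channels with correlated outputs. The exact trade-off in (III.3) also remains open for $\theta>2/3$ on semideterministic channels that are not Z channels.

## APPENDIX (A)
### PROOF OF LEMMA 1

Let $\kappa=I(V;Y_1|X_1,X_3)$. We may assume that $u\le\kappa$. Otherwise, replace $V$ by $(X_1,X_3)$. This makes $u$ and $\kappa$ zero and lowers $\alpha$ and $h_1$ by the old value of $\kappa$, so $P_a$ and $P_c$ can only improve. The constructions for $P_b$ and $P_d$ below do not involve $V$, and apply with the original $\alpha$. Under this assumption, $\alpha-u$ and $h_1-u$ are nonnegative. So is $h_2-r$, since $r\le\beta\le h_2$.

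Set $U_{1p}=X_3$ and $U_{2p}=\hat Y_2=\emptyset$, and choose the other auxiliaries as follows.

| | $U_1$ | $V_1$ | $U_2$ | $V_{12}$ | $V_2$ |
|---|---|---|---|---|---|
| $P_a$ | $X_1$ | $X_1$ | $V$ | $\emptyset$ | $X_2$ |
| $P_b$ | $\emptyset$ | $(X_1,X_2)$ | $\emptyset$ | $\emptyset$ | $\emptyset$ |
| $P_c$ | $\emptyset$ | $X_1$ | $\emptyset$ | $V$ | $Y_2$ |
| $P_d$ | $Y_2$ | $(X_1,X_2)$ | $\emptyset$ | $\emptyset$ | $\emptyset$ |

In the last two rows, $Y_2$ stands for the corresponding function of the inputs. Each row has the form (II.2), because $X_3=U_{1p}$ and $X_1$ is a function of $V_1$. In each row $\mathsf{A=B=C}=0$, so (II.3.D) holds. Component rates not listed below are zero.

- **[$P_a$]** The right sides in (II.3.A) vanish. We have $\mathsf D=\alpha$, $\mathsf{E=H}=\kappa$, $\mathsf K=h_2$, $\mathsf L=\beta$ and $\mathsf M=\delta$. Take $R_{1P}=\min\{\alpha-u,h_2-r\}$, $R_{2P}=u$ and $R_{22}=r-u\le\delta$.

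- **[$P_b$]** We have $\mathsf D\ge\mathsf{E=F=G}=I(X_1,X_2;Y_1|X_3)$. Take $R_{11}=\mathsf E$.

- **[$P_c$]** We have $\mathsf D=\alpha\ge h_1$, $\mathsf{E=F=G}=h_1$, $\mathsf{H=I=J}=\kappa$ and $\mathsf{K=L=M}=h_2$. The binning constraints read $R'_{22}\ge h_2-\beta$ and $R'_{1B}+R'_{22}\ge h_2-\delta$. Take $R_{11}=h_1-u$, $R'_{1B}=u$, $R_{22}=r$ and $R'_{22}=h_2-r$.

- **[$P_d$]** We have $\mathsf D=I(X_1,X_2,X_3;Y_1)\ge\alpha$, $\mathsf{E=F=G}=\gamma-h_2$ and $\mathsf K=h_2$. Split $\min\{\alpha,\gamma\}$ into $R_{1P}\le h_2$ and $R_{11}\le\gamma-h_2$.

In each case, substitution verifies (II.3.A)–(II.3.C). ∎

## APPENDIX (B)
### PROOF OF LEMMA 2

We use the auxiliaries of [2], [4]: $T_i=(Y_2^{i-1},Y_{1,i+1}^n)$ and $V_i=(W_1,T_i)$.

By induction on time, the two messages determine all inputs and $Y_2^n$. Given the messages, the outputs $Y_{1i}$ are therefore independent, each with the law prescribed by the inputs at time $i$. Also, $X_{1i}$ is a function of $W_1$, and $X_{3i}$ is a function of $Y_2^{i-1}$. So $(V_i,X_{1i},X_{2i},X_{3i})$ is admissible.

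Put $a=I(W_1;Y_1^n)$ and $b=H(Y_2^n|W_1)$. Fano's inequality gives $nR_1\le a+o(n)$ and $nR_2\le b+o(n)$. By the chain rule,

$$a\le\sum_iI(V_i;Y_{1i}),\qquad b\le\sum_iH(Y_{2i}|X_{1i},X_{3i}).\tag{B1}$$

By (II.1) with $\Omega=W_1$,

$$a+b=H(Y_1^n)+\sum_i\big[H(Y_{2i}|V_i)-H(Y_{1i}|V_i)\big]\le\sum_i\big[I(V_i;Y_{1i})+H(Y_{2i}|V_i)\big].\tag{B2}$$

By (II.1) with $\Omega=\emptyset$, we have $H(Y_1^n)=H(Y_2^n)+\sum_i[H(Y_{1i}|T_i)-H(Y_{2i}|T_i)]$. Substituting this in the equality of (B2),

$$\begin{aligned}a+b&=H(Y_2^n)+\sum_i\big[I(V_i;Y_{1i}|T_i)-I(V_i;Y_{2i}|T_i)\big]\\&\le\sum_i\big[H(Y_{2i}|X_{3i})+I(V_i;Y_{1i}|X_{3i})\big].\end{aligned}\tag{B3}$$

The inequality uses that $X_{3i}$ is a function of $Y_2^{i-1}$, hence of $T_i$, and that $T_i$ is a function of $V_i$. Finally,

$$\begin{aligned}a+b&\le H(Y_2^n)+I(W_1;Y_1^n|Y_2^n)\\&\le\sum_i\big[H(Y_{2i}|X_{3i})+H(Y_{1i}|Y_{2i},X_{3i})-H(Y_{1i}|X_{1i},X_{2i},X_{3i})\big].\end{aligned}\tag{B4}$$

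Let $Q$ be an independent uniform time index. Take $V=(Q,V_Q)$, together with the inputs and outputs at time $Q$. This tuple is admissible. Divide (B1)–(B4) by $n$ and use that conditioning on $Q$ does not increase entropy. It follows that $(a/n,b/n)$ satisfies (III.2). Letting $n\to\infty$ completes the proof. ∎

## APPENDIX (C)
### PROOF OF LEMMA 3

In (II.2), the pair $(V_1,X_1)$ is generated from $\bar U$ alone, and $(U_{2p},X_3)$ from $U_{1p}$ alone. Thus $X_1-\bar U-T$.

Let $\bar V=(U_2,V_2)$. The factorization also shows that $X_3$ is independent of $(V_1,\bar V)$ given $(\bar U,U_{2p})$, and that $X_1$ is independent of $\bar V$ given $(T,V_1)$. Hence (II.3.A) gives

$$R'_{2P}+R'_{22}\ge I(V_1;\bar V|\bar U,U_{2p})=I(V_1;\bar V|T)\ge I(X_1;\bar V|T).$$

Since $\mathsf L=I(\bar V;Y_2|T)$, it follows that

$$\mathsf L-R'_{2P}-R'_{22}\le I(\bar V;X_1,Y_2|T)-I(\bar V;X_1|T)=I(\bar V;Y_2|T,X_1)\le\sigma.\tag{C1}$$

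The last step uses that $T$ contains $X_3$ and that $(\bar V,T)-(X_1,X_2,X_3)-Y_2$.

Moreover, $\mathsf K=I(U_1;Y_2|U_{1p},U_{2p},X_3)+\mathsf L\le I(T;Y_2)+\mathsf L$. The first two constraints of (II.3.C) and (C1) therefore give

$$R_2\le\sigma,\qquad R_{1P}+R_2\le I(T;Y_2)+\sigma.\tag{C2}$$

Since $\hat Y_2$ is generated from $(\mathbf U,X_3,Y_2)$, data processing gives $\mathsf B\le\mathsf C$. Also $L_{2P}\ge\mathsf A$. The second constraint of (II.3.B) then yields

$$R_{11}+R_{1B}\le\mathsf E\le H(Y_1|\bar U).\tag{C3}$$

This is the only constraint of (II.3.B) that we use. It is waived in [1] only when $R_{11}=L_{1B}=0$, and then (C3) is trivial. Adding (C3) to the second inequality of (C2) proves (IV.2). ∎

## APPENDIX (D)
### PROOF OF LEMMA 4

**[A Counting Bound]**

Let $\mathcal K\subseteq\mathbb F^{d+1}$, $\mathcal D\subseteq\mathbb F^d$, and let $t$ be an integer with $1\le t\le q$. Suppose that every $\phi\in\mathcal D$ is the slope of a line with at least $t$ points in $\mathcal K$. We claim that

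$$|\mathcal K|\ge\frac{|\mathcal D|}{q^d}\cdot\frac{t^{d+1}}{(d+1)!}.\tag{D1}$$

Fix $0\le j<t$. As $f$ ranges over the homogeneous polynomials of degree $j$ in $d+1$ variables, $f(1,\cdot)$ ranges over all polynomials of degree at most $j$ in $d$ variables. Since $j<q$, these form a space of functions on $\mathbb F^d$ of dimension $m_j=\binom{j+d}d$.

There is thus a set of $m_j$ points at which the values of such a function can be prescribed freely. The space is translation invariant, so every translate of this set has the same property. A uniformly random translate meets $\mathcal D$ in $m_j|\mathcal D|/q^d$ points on average. Consequently, the map $f\mapsto(f(1,\phi))_{\phi\in\mathcal D}$ has rank at least $m_j|\mathcal D|/q^d$. Choose a subspace $\mathcal V_j$ of at least this dimension on which the map is injective.

Suppose that a nonzero $f=\sum_jf_j\in\bigoplus_{j<t}\mathcal V_j$ vanishes on $\mathcal K$, and let $j$ be the largest index with $f_j\ne0$. For $\phi\in\mathcal D$, choose a line $(\phi,\psi)$ with at least $t$ points in $\mathcal K$. The polynomial $s\mapsto f(s,\psi+s\phi)$ has degree below $t$ and at least $t$ roots, so it is zero. Its coefficient of $s^j$ is $f_j(1,\phi)$. Thus $f_j(1,\cdot)$ vanishes on $\mathcal D$, which contradicts the choice of $\mathcal V_j$.

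Evaluation on $\mathcal K$ is therefore injective on $\bigoplus_{j<t}\mathcal V_j$, and

$$|\mathcal K|\ge\frac{|\mathcal D|}{q^d}\sum_{j<t}\binom{j+d}d=\frac{|\mathcal D|}{q^d}\binom{t+d}{d+1}.$$

This implies (D1).

**[One Letter]**

Let $\Lambda=(\Phi,\Psi)$ and $S$ have any joint distribution. Put $Y=(S,\Psi+S\Phi)$ and $\eta=\log((d+1)\ell+1)$.

List the points of $\mathbb F^{d+1}$ in order of nonincreasing probability under the law of $Y$. For $0\le j\le(d+1)\ell$, let $\mathcal K_j$ consist of the first $2^j$ points. Define

$$\Xi=\min\{j:Y\in\mathcal K_j\},\qquad\Gamma=\big\lfloor\log|\Lambda\cap\mathcal K_\Xi|\big\rfloor.$$

The intersection contains $Y$, so $\Gamma\in\{0,\dots,\ell\}$. Each of $\Xi$ and $\Gamma$ has entropy at most $\eta$. The $k$-th point has probability at most $1/k$, which gives $E[\Xi]\le H(Y)+1$.

Given $(\Lambda,\Xi)$, the point $Y$ has fewer than $2^{\Gamma+1}$ possible values. Hence

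$$H(S|\Lambda)\le\eta+E[\Gamma]+1.\tag{D2}$$

Given $(\Xi,\Gamma)=(j,k)$, every possible value of $\Phi$ is the slope of a line with at least $2^k$ points in $\mathcal K_j$. Bounding the number of such slopes by (D1), we get

$$H(\Phi)\le2\eta+E[\Xi]+d\ell-(d+1)E[\Gamma]+\log(d+1)!.\tag{D3}$$

Add $d+1$ times (D2) to (D3). The terms in $E[\Gamma]$ cancel. Since $\eta\ge1$ and $\log(d+1)!\le d\eta$,

$$H(\Phi)+(d+1)H(S|\Lambda)\le H(Y)+d\ell+(d+3)\eta+(d+2)+\log(d+1)!\le H(Y)+d\ell+c.\tag{D4}$$

**[$N$ Letters]**

Let $\Omega_i=(T,Y_2^{i-1},\Phi_{i+1}^N)$. Apply (D4) to $(\Lambda_i,S_i)$ conditionally on each value of $\Omega_i$, and average. Together with (II.1), this gives

$$H(\Phi^N|T)-H(Y_2^N|T)=\sum_i\big[H(\Phi_i|\Omega_i)-H(Y_{2i}|\Omega_i)\big]\le N(d\ell+c)-(d+1)\sum_iH(S_i|\Lambda_i,\Omega_i).$$

The pair $(\Lambda_i,\Omega_i)$ is a function of $(T,\Lambda^N,S^{i-1})$. Therefore

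$$\sum_iH(S_i|\Lambda_i,\Omega_i)\ge\sum_iH(S_i|T,\Lambda^N,S^{i-1})=H(S^N|\Lambda^N,T),$$

and (IV.4) follows. ∎

## REFERENCES

[1] H.-Y. Chu and H.-J. Su, "On the cognitive interference channel with unidirectional destination cooperation," arXiv:1102.3127, 2011.

[2] H.-Y. Chu and H.-J. Su, "On the capacity region of the cognitive interference channel with unidirectional destination cooperation," in *Proc. IEEE ISIT*, 2011; arXiv:1102.3763.

[3] H.-Y. Chu, "On the achievable rate regions for a class of cognitive radio channels: Interference channel with degraded message sets with unidirectional destination cooperation," in *Proc. IEEE ISIT*, 2010.

[4] M. Kazemi and S. Hashemgeloogerdi, "On the cooperative communication over cognitive interference channel," arXiv:1401.7261, 2014.

[5] M. Kazemi, "The capacity of degraded cognitive interference channel with unidirectional destination cooperation," arXiv:1801.06956, 2018.

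[6] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979; S. I. Gel'fand and M. S. Pinsker, "Capacity of a broadcast channel with one deterministic component," *Probl. Inf. Transm.*, vol. 16, 1980.

[7] A. El Gamal and M. Aref, "The capacity of the semideterministic relay channel," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[8] Y. Liang and G. Kramer, "Rate regions for relay broadcast channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[9] S. Rini, D. Tuninetti and N. Devroye, "New inner and outer bounds for the memoryless cognitive interference channel and some new capacity results," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[10] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[11] M. Huang, Y. Liu and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869, 2026.

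[12] H.-F. Chong, M. Motani and H. K. Garg, "Backward decoding strategies for the relay channel," MSRI Workshop: Mathematics of Relaying and Cooperation in Communication Networks, 2006.

[13] A. El Gamal, M. Mohseni and S. Zahedi, "Bounds on capacity and minimum energy-per-bit for AWGN relay channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[14] X. Jin and Y.-H. Kim, "The approximate capacity of the MIMO relay channel," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[15] J. Ellenberg, R. Oberlin and T. Tao, "The Kakeya set and maximal conjectures for algebraic varieties over finite fields," *Mathematika*, vol. 56, 2010; arXiv:0903.1879.

[16] Z. Dvir, "On the size of Kakeya sets in finite fields," *J. Amer. Math. Soc.*, vol. 22, 2009; arXiv:0803.2336.

[17] Z. Nie and A. Y. Wang, "Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry," *J. Combin. Theory Ser. A*, vol. 134, 2015.

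[18] Z. Dvir and A. Wigderson, "Kakeya sets, new mergers, and old extractors," *SIAM J. Comput.*, vol. 40, 2011.

[19] B. Green and I. Ruzsa, "On the arithmetic Kakeya conjecture of Katz and Tao," arXiv:1712.02108, 2017.
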